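\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Convergence Proof for the Nonmonotone Barzilai--Borwein
Gradient Algorithm in $\ell_1$-Regularized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Wu and Qi proposed a Barzilai--Borwein gradient algorithm with a
max-type nonmonotone line search for minimizing a smooth function plus an
$\ell_1$ term. Their main theorem states that the search directions tend to
zero along a subsequence. We give a self-contained proof made of one estimate
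for the line search and one observation: any subsequence along which the next
objective value tends to the upper limit of the objective values will do. The
proof does not need the reference values to be monotone, does not track where
the maxima are attained, and does not group the iterations into blocks. A few
more lines show that the whole sequence of directions tends to zero and that
every cluster point is stationary. The smooth term need not be convex, and its
gradient need not be Lipschitz continuous.
\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)=f(x)+\psi(x),\qquad \psi(x)=\mu\|x\|_1,
\end{equation}
where $\mu>0$ and $f:\R^n\to\R$ is continuously differentiable and bounded
below. A point $x$ is \emph{stationary} if $-\nabla f(x)\in\partial\psi(x)$,
or equivalently if $F'(x;d)\ge0$ for all $d$. We write $\|\cdot\|$ for the
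Euclidean norm.

\subsection{Problem formulation}
Model \eqref{prob} includes sparse least squares and sparse logistic
regression. The algorithm NBBL1 of Xiao, Wu and Qi \cite{XWQ} solves it by
steps $x_{k+1}=x_k+\alpha_kd_k$. The direction $d_k$ is obtained by soft
thresholding, and it measures how far $x_k$ is from being stationary. The
stepsize follows the rule of Grippo, Lampariello and Lucidi \cite{GLL}, which
compares $F(x_{k+1})$ with the maximum $R_k$ of several recent objective
values.

The main theorem of \cite{XWQ}, Theorem~3.3 there, asserts that
$\|d_k\|\to0$ along a subsequence. The introduction of that paper also states
that every cluster point of $\{x_k\}$ is stationary. The difficulty in both
statements is that $F(x_k)$ may increase, so the decreases guaranteed by the
line search cannot simply be added up.

\subsection{Existing proofs}
The first approach is that of \cite{GLL}. One chooses an index $l(k)$ with
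$F(x_{l(k)})=R_k$, proves that these values are nonincreasing, and applies the
acceptance test at $l(k)-1$ to compare $F(x_{l(k)})$ with
$F(x_{l(l(k)-1)})$. A simultaneous induction on $j$ then controls the steps
and the objective values at the indices $l(k)-j$. This scheme appears in the
analysis of SpaRSA \cite{WNF}, in the non-Lipschitz theory of Kanzow and
Mehlitz \cite{KM}, and recently in \cite[Lemma~3.7]{LMS}. The proof in
\cite{XWQ} is also of this type. It refers to \cite{GLL} for the induction,
and then treats vanishing stepsizes by contradiction along a further
subsequence.

The second approach divides the iterations into blocks as long as the memory
and telescopes the block maxima; see Dai \cite{Dai}, Birgin, Mart\'{\i}nez and
Raydan \cite{BMR}, and \cite[Proposition~4.4]{ACPT}. This argument and the
part of the first approach that precedes the induction are the shortest
earlier routes we know to a subsequential statement. Both first establish the
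descent of an auxiliary sequence of maxima. Hager, Phan and Zhang
\cite[Theorem~5.1]{HPZ} obtain a subsequential statement for more general
reference values when $\nabla f$ is Lipschitz continuous. Olikier and
Waldspurger \cite[Section~5]{OW} treat cluster points of projected gradient
descent by following the forward shifts of a convergent subsequence.

Finally, the analysis becomes easier if the maximum is replaced by a weighted
average \cite{ZH,DM}, but this changes the algorithm.

\subsection{Contributions and organization}
We prove the main theorem of \cite{XWQ} without showing that any sequence is
monotone. Let $F^*=\limsup_k F(x_k)$. A maximum of recent values has upper
limit at most $F^*$. Hence, along indices where $F(x_{k+1})\to F^*$, the gap
$R_k-F(x_{k+1})$ vanishes. This replaces the monotonicity of $R_k$, the
indices $l(k)$, the blocks and the induction. It remains only to show that a
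direction of length at least $\epsilon$ forces a gap of fixed size. One direct
estimate does so, and it also shows that the line search terminates. Because
so little is used, the proof remains valid when the memory length is unbounded
and varies irregularly.

The other ingredients are known. For $h=1$, the direction and the quantity
$\Delta_k$ below are special cases of those of Tseng and Yun \cite{TY}.
Obtaining \eqref{descent} by comparing two values of the model is standard;
see, e.g., \cite[(3.3)]{KM}. Lemma~\ref{lem:gap} is a form of the classical
analysis of the Armijo rule through the modulus of continuity of the gradient
\cite[Section~14.2]{OR}. Taking upper limits is a familiar way to handle
recursions with delays, although we are not aware of its use for this line
search. Theorem~\ref{thm:all}, which gives the cluster point statement and is
not needed for the main theorem, uses in shortened form the idea of \cite{GLL}
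of carrying a limit one step backward by uniform continuity. Its pigeonhole
step also occurs in \cite[Proposition~4.6]{OW}. No result of these works is
assumed in our proofs.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv}
contains the proofs. Section~\ref{sec:ext} treats other regularizers and
longer memories. Section~\ref{sec:concl} concludes.

\section{Algorithm}\label{sec:alg}
\subsection{Preliminary results}
Fix $h\in(0,1]$ and $0<\lambda_{\min}\le\lambda_{\max}$. Given $x_k$ and
$\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, the direction $d_k$ is the
unique minimizer of the strongly convex model
\begin{equation}\label{model}
Q_k(d)=F(x_k)+\nabla f(x_k)^\top d+\frac{\lambda_k}{2}\|d\|^2
+\frac{\psi(x_k+hd)-\psi(x_k)}{h}.
\end{equation}
Explicitly, $x_k+hd_k$ is the soft thresholding of
$x_k-(h/\lambda_k)\nabla f(x_k)$ at level $\mu h/\lambda_k$, but we shall not
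need this formula. Put
\[
\Delta_k=\nabla f(x_k)^\top d_k+\frac{\psi(x_k+hd_k)-\psi(x_k)}{h},
\qquad \gamma=\frac{\lambda_{\min}}{2}.
\]
The inequality $Q_k(d_k)\le Q_k(0)$ gives
\begin{equation}\label{descent}
\Delta_k\le-\gamma\|d_k\|^2,
\end{equation}
and the optimality condition for \eqref{model} reads
\begin{equation}\label{opt}
-\nabla f(x_k)-\lambda_kd_k\in\partial\psi(x_k+hd_k).
\end{equation}
In particular, $x_k$ is stationary if $d_k=0$.

\subsection{Algorithm}
Let $\tilde m$ be a positive integer, and let the integers $m(k)$ satisfy
$0\le m(k)\le\min\{k,\tilde m\}$. The reference value at iteration $k$ is
\[
R_k=\max_{0\le j\le m(k)}F(x_{k-j})\ \ge\ F(x_k).
\]

\begin{algorithm}[NBBL1 \cite{XWQ}]\label{alg}
Choose $x_0\in\R^n$, $\tilde\alpha>0$ and $\rho,\delta\in(0,1)$. For
$k=0,1,\dots$ do the following.

\smallskip\noindent
\textbf{Step 1.} Choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and
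compute the minimizer $d_k$ of \eqref{model}. If $d_k=0$, stop.

\smallskip\noindent
\textbf{Step 2.} Let $\alpha_k$ be the first number $t$ in the list
$\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots$ for which
\begin{equation}\label{test}
F(x_k+td_k)\le R_k+\delta t\Delta_k.
\end{equation}

\noindent
\textbf{Step 3.} Set $x_{k+1}=x_k+\alpha_kd_k$.
\end{algorithm}

\begin{remark}
In \cite{XWQ}, $\lambda_k$ is a Barzilai--Borwein quotient \cite{BB} truncated
to $[\lambda_{\min},\lambda_{\max}]$, and the memory also satisfies
$m(k)\le m(k-1)+1$. The convergence proof there takes $\tilde\alpha=h$ and
assumes that $\{x:f(x)\le f(x_0)\}$ is bounded. Our setting contains that one,
and none of these further conditions is used.
\end{remark}

\section{Convergence analysis}\label{sec:conv}
The level set $\Omega=\{x:F(x)\le F(x_0)\}$ is compact, because it is closed
and its points satisfy $\mu\|x\|_1\le F(x_0)-\inf f$.

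\begin{lemma}\label{lem:gap}
For every $\epsilon>0$ there is $\sigma>0$, independent of $k$, such that if
$x_k\in\Omega$ and $\|d_k\|\ge\epsilon$, then Step~2 terminates and
\[
F(x_{k+1})\le R_k-\sigma.
\]
\end{lemma}

\begin{proof}
Since $\nabla f$ is uniformly continuous on bounded sets, there is $r$ with
$0<r\le\epsilon\min\{h,\tilde\alpha\}$ such that
\[
\|\nabla f(x+z)-\nabla f(x)\|\le(1-\delta)\gamma\epsilon
\qquad\text{for all }x\in\Omega,\ \|z\|\le r.
\]
Put $\tau=r/\|d_k\|\le\min\{h,\tilde\alpha\}$. For $0<t\le\tau$, the mean
value theorem and the convexity of $\psi$ give, respectively,
\begin{align*}
f(x_k+td_k)-f(x_k)&\le t\nabla f(x_k)^\top d_k
   +t(1-\delta)\gamma\epsilon\|d_k\|,\\
\psi(x_k+td_k)-\psi(x_k)&\le\frac th\,\big[\psi(x_k+hd_k)-\psi(x_k)\big].
\end{align*}
By \eqref{descent} we have $\gamma\epsilon\|d_k\|\le-\Delta_k$, so adding the
two lines yields $F(x_k+td_k)\le F(x_k)+\delta t\Delta_k$. Thus every
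$t\in(0,\tau]$ passes the test \eqref{test}. The search starts at
$\tilde\alpha\ge\tau$, so it ends with $\alpha_k\ge\rho\tau$. Therefore
\[
R_k-F(x_{k+1})\ge-\delta\alpha_k\Delta_k
\ge\delta\rho\tau\gamma\epsilon\|d_k\|
=\delta\rho\gamma\epsilon r=:\sigma.\qedhere
\]
\end{proof}

If $x_0,\dots,x_k\in\Omega$ and $d_k\ne0$, the lemma with $\epsilon=\|d_k\|$
shows that $x_{k+1}$ exists and that $F(x_{k+1})\le R_k\le F(x_0)$. So the
algorithm is well defined and stays in $\Omega$. Either it stops at a
stationary point, or it generates an infinite sequence, as we assume from now
on. Then
\[
F^*=\limsup_{k\to\infty}F(x_k)
\]
is finite. We can now prove the main theorem of \cite{XWQ}.

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ and $\{d_k\}$ be generated by Algorithm~\ref{alg}. There is an
infinite index set $\K$ such that
\[
\lim_{k\to\infty,\ k\in\K}\|d_k\|=0.
\]
Indeed, this holds for every infinite $\K$ along which $F(x_{k+1})\to F^*$.
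\end{theorem}

\begin{proof}
Such a set $\K$ exists by the definition of $F^*$. Since $k-m(k)\to\infty$,
we have $\limsup_kR_k\le F^*$, and hence
\[
\limsup_{k\to\infty,\ k\in\K}\big[R_k-F(x_{k+1})\big]\le0.
\]
By Lemma~\ref{lem:gap}, for each $\epsilon>0$ only finitely many $k\in\K$ have
$\|d_k\|\ge\epsilon$.
\end{proof}

To reach all cluster points, we show that $\K$ may be taken to be the set of
all indices.

\begin{theorem}\label{thm:all}
We have $F(x_k)\to F^*$ and $d_k\to0$, and every cluster point of $\{x_k\}$ is
stationary.
\end{theorem}

\begin{proof}
Since $F(x_{j+1})\le R_j$ for all $j$, an upper bound for $\tilde m+1$
consecutive objective values bounds all later ones. So for each $k$ there is
$i\in\{0,\dots,\tilde m\}$ with $F(x_{k+i})\ge F^*$. Choose an infinite set
$\J$ along which $F(x_k)$ tends to $\liminf_jF(x_j)$. After passing to an
infinite subset, the same $i$ serves for all $k\in\J$, and then
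\begin{equation}\label{shift}
F(x_{k+i})\to F^*\qquad(k\to\infty,\ k\in\J).
\end{equation}
Now let $i\ge0$ be the least integer for which \eqref{shift} holds. If
$i\ge1$, Theorem~\ref{thm:main} gives
$\|x_{k+i}-x_{k+i-1}\|\le\tilde\alpha\|d_{k+i-1}\|\to0$ along $\J$. As $F$ is
uniformly continuous on $\Omega$, \eqref{shift} then holds for $i-1$, a
contradiction. Thus $i=0$, which means that $\liminf_jF(x_j)=F^*$. Hence
$F(x_k)\to F^*$, and Theorem~\ref{thm:main} gives $d_k\to0$.

Finally, let $x_k\to\bar x$ along a subsequence. Since $\{\lambda_k\}$ is
bounded and the graph of $\partial\psi$ is closed, passing to the limit in
\eqref{opt} gives $-\nabla f(\bar x)\in\partial\psi(\bar x)$.
\end{proof}

\section{Some extensions}\label{sec:ext}
First, the proofs use only that $f$ is continuously differentiable, that
$\psi$ is finite and convex, and that $\Omega$ is bounded. Both theorems
therefore hold under these three conditions. When $f$ is bounded below, this
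covers every positive multiple of a norm. In particular, it covers the
$\ell_2$-norm and matrix trace norm variants in \cite[Section~4]{XWQ}, the
latter with the Frobenius inner product. It also covers $\mu=0$ when
$\{x:f(x)\le f(x_0)\}$ is bounded.

Second, the bound $\tilde m$ enters the proofs of Lemma~\ref{lem:gap} and
Theorem~\ref{thm:main} only through the condition
\begin{equation}\label{forget}
k-m(k)\to\infty.
\end{equation}
So Theorem~\ref{thm:main} holds for arbitrary integers $0\le m(k)\le k$
satisfying \eqref{forget}, for example for any choice with $m(k)\le k/2$. The
memory may then be unbounded, and $R_k$ need not be monotone. Condition
\eqref{forget} says that each value is eventually forgotten, and it is the
usual condition on delays in asynchronous iterations \cite[Chapter~6]{BT}. We
do not claim Theorem~\ref{thm:all} in this generality.

Condition \eqref{forget} cannot be dropped. Take $n=1$, $\mu=1$ and
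$f(x)=(x-3)^2-x$, so that $F(x)=(x-3)^2$ for $x\ge0$. Let
$h=\tilde\alpha=\lambda_k=1$, $\rho=1/4$, $\delta=1/2$, $x_0=5$ and $m(k)=k$.
Then $R_k=4$ for all $k$, and for $0<x_k<6$ we have $d_k=-2(x_k-3)$ and
$\Delta_k=-4(x_k-3)^2$. The first search rejects $t=1$ and accepts $t=1/4$,
giving $x_1=4$. Every later search accepts $t=1$, because \eqref{test} reads
$1\le4-2$. The iterates alternate between $4$ and $2$, and $|d_k|=2$ for all
$k\ge1$.

\section{Conclusions}\label{sec:concl}
The convergence theorem for NBBL1 follows from two facts. A direction of
length at least $\epsilon$ puts the next objective value a fixed amount below
the reference value, and this gap must vanish where the objective values
approach their upper limit. The length of the memory is needed only to pass
from a subsequence to the whole sequence. The proof of Theorem~\ref{thm:main}
applies unchanged to any other method with a max-type line search whose
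objective values are bounded and which satisfies the conclusion of
Lemma~\ref{lem:gap}.

\end{document}
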